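# Weak infeasibility and finite convergence of Lasserre's relaxations are undecidable in three variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waki showed that every Lasserre relaxation of a polynomial optimization problem with a compact feasible region can be weakly infeasible. We prove that no algorithm recognizes such problems. We construct one fixed system of constraints in three variables, whose feasible region is compact and has nonempty interior, and a computable sequence of objective functions, each with minimum zero. For each objective, either the relaxations are exact from some order on or all of them are weakly infeasible, and it is undecidable which case occurs. Adding a redundant ball constraint makes the relaxations converge, but it is then undecidable whether they converge in finitely many steps. In a larger fixed number of variables, three constraints suffice for each of the two results. For weak infeasibility on compact regions, three is the least possible number of constraints.

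**Key words:** Semidefinite programming, weak infeasibility, Lasserre's hierarchy, finite convergence, undecidability.

## 1. Introduction

A semidefinite program (SDP) is weakly infeasible if it has no feasible solution but has arbitrarily accurate approximate ones. Waki [16] observed that Lasserre's relaxations [5] of polynomial optimization problems (POPs) supply such SDPs. His example has two variables, three constraints and a compact feasible region, and its relaxations are weakly infeasible at every order. Solvers nevertheless returned the optimal value of the POP, an effect studied further in [6].

Numerical output therefore does not tell us whether the relaxations of a POP ever become feasible. For a single order the question is decidable, and weak infeasibility has a finite certificate [7]. For all orders at once, Waki used an algebraic argument from [13]. It is natural to ask whether some extension of that argument settles every instance.

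The contribution of this note is a negative answer. For a fixed system of constraints in three variables, with a compact feasible region, it is undecidable whether all relaxations are weakly infeasible (Theorem 3.1). The POPs themselves are trivial, since the origin is always a minimizer.

The usual remedy is to add a ball constraint, after which the relaxations converge by Putinar's theorem [14]. The convergence is then finite for generic data [12], and Vargas [15] proved that deciding finite convergence is NP-hard. We show that it is undecidable, for the same POPs in three variables with the ball constraint added. Consequently, the first feasible order and the first exact order have no computable upper bounds.

The proof rests on the fact that a multiplier bounded on a strip depends on one variable only. We use this to turn a sum of squares certificate into a linear equation in which some unknowns depend only on $x$ and others only on $y$. Along the curves $y=x^b$, this equation describes the run of a program.

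Section 2 collects the results that we use, and Section 3 proves the main theorem. That construction has a large fixed number of constraints. Section 4 reduces it to three, at the price of more variables. Section 5 discusses related work and open questions.

### 1.1. Notation and symbols

We write $\mathbb N=\{0,1,2,\dots\}$. The set of sums of squares of real polynomials is denoted by $\Sigma$; the variables will be clear from the context. The total degree of $p$ is $\deg p$, and its degree in $z$ is $\deg_z p$. A point is *strictly feasible* if all constraint polynomials are positive there.

## 2. Preliminaries

For $f,g_1,\dots,g_m\in\mathbb R[\xi]$, consider the POP

$$f^*:=\inf\{f(\xi)\mid \xi\in K\},\qquad K:=\{\xi\mid g_1(\xi)\ge0,\dots,g_m(\xi)\ge 0\}. \tag{1}$$

The *quadratic module* $M=M(g_1,\dots,g_m)$ consists of the polynomials $\sigma_0+\sum_k\sigma_kg_k$ with all $\sigma_k\in\Sigma$. We write $M_r$ for the subset in which each summand has degree at most $2r$. Let $\bar r$ be the least integer such that $f$ and all $g_k$ have degree at most $2\bar r$. For $r\ge\bar r$, the *relaxation of order $r$* is

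$$\rho_r:=\sup\{\rho\mid f-\rho\in M_r\}. \tag{2}$$

After $\rho$ is eliminated, (2) is an SDP in the Gram matrices of the $\sigma_k$. It is *weakly infeasible* if it is infeasible, but positive semidefinite matrices satisfy its linear equations to any prescribed accuracy.

We have $\rho_r\le\rho_{r+1}\le f^*$. The relaxation is *exact* if $\rho_r=f^*$, and *finite convergence* means that some relaxation is exact. The module $M$ is *Archimedean* if it contains $R-\|\xi\|^2$ for some $R>0$.

**Theorem 2.1.** (Putinar [14]) *If $M$ is Archimedean, then every polynomial positive on $K$ belongs to $M$. In particular, $\rho_r\to f^*$.*

**Theorem 2.2.** (Waki [16, Theorem 3.1]) *Let $r\ge \bar r$. If $\deg f<2r$ and $f-\rho\notin M_r$ for every $\rho\in\mathbb R$, then (2) is weakly infeasible.*

We also need a standard fact:

$$\text{if (1) has a strictly feasible point and $\rho_r$ is finite, then } f-\rho_r\in M_r. \tag{3}$$

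To see this, take certificates for $f-\rho$ with $\rho\uparrow\rho_r$. Their multipliers are uniformly bounded on a small closed ball of strictly feasible points. Hence their Gram matrices are bounded, and a subsequence converges.

A FRACTRAN program is a finite list of positive fractions. One step multiplies the current integer by the first fraction that gives an integer. The run stops if there is no such fraction.

**Theorem 2.3.** (Conway [3]) *There is a FRACTRAN program for which the set*
$$H:=\{n\in\mathbb N\mid \text{the run starting from } 2n \text{ stops}\}$$
*is undecidable.*

Fix such a program, and let $P$ be an even common multiple of its denominators. The fraction that is applied depends only on the residue modulo $P$. Thus there are a set $I\subseteq\{0,\dots,P-1\}$ and integers $a_i\ge0$, $b_i\ge1$ such that one step is

$$T(Pk+i)=b_ik+a_i\qquad(k\in\mathbb N,\ i\in I),$$

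and the run stops at $Pk+i$ when $i\notin I$. The set $H$ is recursively enumerable, so its complement is not.

## 3. The undecidability in three variables

Put $q:=1-x^2-y^2-z^2$.

**Theorem 3.1.** *There are polynomials $g_1,\dots,g_{m+1}\in\mathbb Z[x,y,z]$ and a computable sequence $f_n\in\mathbb Z[x,y,z]$ with the following properties. The feasible region $K=\{g_1\ge0,\dots,g_{m+1}\ge0\}$ lies in the unit ball and has a strictly feasible point, and $\min_Kf_n=0$ for every $n$. Moreover:*

*(a) If $n\in H$, the relaxations for $f_n$ are exact at all sufficiently large orders. This holds with or without the redundant constraint $q\ge0$.*

*(b) If $n\notin H$, the relaxations without the constraint $q\ge0$ are weakly infeasible at every order $r\ge\bar r$.*

*(c) If $n\notin H$, the values of the relaxations with the constraint $q\geq 0$ converge to $0$, but none of these relaxations is exact.*

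The proof uses two lemmas. To state the first, define

$$B:=\{P\}\cup\{b_i\mid i\in I\},\qquad h:=\prod_{b\in B}(y-x^b),\qquad h_b:=\frac{h}{y-x^b},\qquad \delta_b(x):=h_b(x,x^b).$$

Each $\delta_b$ is a nonzero polynomial. For $0\le i<P$, put

$$v_i:=\begin{cases}x^ih_P-x^{a_i}h_{b_i}& (i\in I),\\ x^ih_P&(i\notin I).\end{cases}$$

We use three indexed families $V_j$, each with a ring $A_j$ and a polynomial $d_j\in A_j$:

| $j$ | $V_j$ | $A_j$ | $d_j$ |
|---|---|---|---|
| 0 | $h$ | $\mathbb R[x,y]$ | $1-4x^2-4y^2$ |
| 1 | $v_i\ \ (0\le i<P)$ | $\mathbb R[y]$ | $1-4y^2$ |
| 2 | $h_b-h_P\ \ (b\in B\setminus\{P\})$ | $\mathbb R[x]$ | $1-4x^2$ |

Each family has at most $P$ members. Let $V$ be their disjoint union. On the square $Q:=[-1/2,1/2]^2$ we have $|y-x^b|\le1$. Hence $|h_b|\le1$ and $|v|\le2$ on $Q$ for all $b\in B$ and $v\in V$.

**Lemma 3.2.** *Let $\nu\in\mathbb N$.*

*(i) If the run from $\nu$ stops, there are $\varphi_v\in A_j$ $(v\in V_j,\ j=0,1,2)$ such that $x^\nu h_P=\sum_{v\in V}\varphi_vv$ and $|\varphi_v|\le8P$ on $Q$.*

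*(ii) Suppose that $\varphi_v\in A_j$ $(v\in V_j,\ j=1,2)$ are such that $x^\nu h_P-\sum_{v\in V_1\cup V_2}\varphi_vv$ vanishes on each curve $y=x^b$, $b\in B$. Then the run from $\nu$ stops.*

The proof is in Appendix A. The second lemma is a version of the parity argument in [13, Example 6.3.1] and [16, Example 3.4].

**Lemma 3.3.** *Let $p_1,\dots,p_\ell\in\mathbb R[\xi][z]$ be nonzero. Suppose that the leading coefficients in $z$ of those $p_k$ with even $\deg_z$ are positive on a common nonempty open set. Suppose the same for those with odd $\deg_z$, possibly with a different open set. Then, for all $\sigma_k\in\Sigma$,*
$$\deg_z\sum_k\sigma_kp_k=\max_k\deg_z(\sigma_kp_k).$$

*Proof.* A nonzero $\sigma_k$ has even degree in $z$, and its leading coefficient is a nonzero sum of squares. So all summands of maximal degree involve polynomials $p_k$ of the same parity. Their leading coefficients are nonzero polynomials that are nonnegative on a common open set. Such polynomials cannot sum to zero. □

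We now define the POP. Put $w:=z^2-h(x,y)$ and

$$W_0:=z^5w^2+z^3w^3,\qquad W_1:=z^5w^2+zw^4,\qquad W_2:=z^7w+z^3w^3,\qquad E:=z^3w^3.$$

These polynomials have three immediate properties.

- **(P1)** If $z>0$ and $w>0$, then $0<E<W_j$ for each $j$.
- **(P2)** When $z$ and $w$ are regarded as independent variables of weights 1 and 2, the four polynomials are linearly independent and homogeneous of weight 9.
- **(P3)** As elements of $\mathbb R[x,y][z]$, they are odd in $z$ and have degree 9. The leading coefficient is 2 for each $W_j$ and 1 for $E$.

Let $g_1,\dots,g_m$ be the polynomials

$$W_j,\qquad d_jW_j,\qquad 2W_j+vE,\qquad 2W_j-vE\qquad(j=0,1,2,\ v\in V_j). \tag{4}$$

With $c:=66P^3$, put

$$g_{m+1}:=q\,\bigl(1+(1-x)z^4w^4\bigr),\qquad f_n:=c\,(W_0+W_1+W_2)+x^{2n}h_PE. \tag{5}$$

*Proof of Theorem 3.1.*

**Step 1: the feasible region and the optimal value.** Let $K_0:=\{g_1\ge0,\dots,g_m\ge0\}$. All polynomials in (4) vanish where $zw=0$.

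At a point of $K_0$ with $zw\ne0$, the inequality $W_1\ge0$ gives $z>0$. Then $W_2\ge0$ gives $w>0$, and $d_0W_0\ge0$ gives $d_0\ge0$. Conversely, these three conditions imply all constraints (4), by (P1) and the bound $|v|\le2$ on $Q$. Thus

$$K_0=\{zw=0\}\cup\{z>0,\ w>0,\ d_0\ge0\}.$$

The second factor of $g_{m+1}$ is at least 1 on $K_0$, so $K=K_0\cap\{q\ge0\}$. The point $(0,0,1/2)$ is strictly feasible, also for $q$. By (P1) and the bound $|x^{2n}h_P|\le1$ on $Q$, we have $f_n\ge0$ on $K_0$. Finally, $f_n$ vanishes at the origin, which lies in $K$.

**Step 2: if $n\in H$, then $f_n\in M(g_1,\dots,g_m)$.** Take the $\varphi_v$ of Lemma 3.2(i) for $\nu=2n$, and put $\sigma_v^\pm:=(1\pm\varphi_v)^2/4$. For $v\in V_j$,

$$\sigma_v^+(2W_j+vE)+\sigma_v^-(2W_j-vE)=(1+\varphi_v^2)W_j+\varphi_vvE. \tag{6}$$

The polynomial $c-\sum_{v\in V_j}(1+\varphi_v^2)$ lies in $A_j$. It is at least $c-P(1+64P^2)>0$ where $d_j\ge0$. By Theorem 2.1, applied in the ring $A_j$, there are sums of squares $\lambda_j,\mu_j\in A_j$ with

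$$c=\lambda_j+\mu_jd_j+\sum_{v\in V_j}(1+\varphi_v^2). \tag{7}$$

Sum (6) over $v\in V$ and add $\sum_j(\lambda_j+\mu_jd_j)W_j$. The result is $f_n$.

**Step 3: if $f_n\in M(g_1,\dots,g_{m+1},q)$, then $n\in H$.** Fix a representation of $f_n$. Let $\lambda_j,\mu_j,\sigma_v^\pm\in\Sigma$ now denote its multipliers of $W_j$, $d_jW_j$ and $2W_j\pm vE$. They may depend on all three variables.

Let $S$ be the sum of the remaining terms. Since $g_{m+1}$ and $q$ are positive at the origin, $S\ge0$ in a neighborhood of the origin. We have

$$S=\alpha_0W_0+\alpha_1W_1+\alpha_2W_2+\beta E,$$

where

$$\alpha_j:=c-\lambda_j-\mu_jd_j-2\sum_{v\in V_j}(\sigma_v^++\sigma_v^-),\qquad \beta:=x^{2n}h_P-\sum_{v\in V}(\sigma_v^+-\sigma_v^-)v.$$

We examine $S$ along two surfaces and along their common curves.

*The plane $z=0$.* Modulo $z^2$ we have $S\equiv\alpha_1(x,y,0)\,h^4z$. Since $S$ is nonnegative for small $z$ of either sign, $\alpha_1(x,y,0)h^4$ vanishes near the origin. Hence $\alpha_1(x,y,0)$ is the zero polynomial.

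For $v\in V_1$, it follows that $0\le\sigma_v^\pm(x,y,0)\le c$ on the whole strip $|y|\le1/2$. A polynomial bounded on this strip does not depend on $x$. Therefore

$$\sigma_v^\pm(x,y,0)\in\mathbb R[y]\qquad(v\in V_1). \tag{8}$$

*The surface $w=0$.* Modulo $w^2$ we have $S\equiv\alpha_2z^7w$. Since $h(0,y)>0$ for $y>0$, there is a nonempty open set of points $(x,y)$, as close to the origin as we wish, on which $h>0$. At each of the points $(x,y,\pm\sqrt h)$, the polynomial $w$ changes sign as $z$ varies, and $z\neq0$. So $\alpha_2$ vanishes at these points.

Division by $w$, which is monic in $z$, gives $\alpha_2\equiv p_0(x,y)+p_1(x,y)z$ modulo $w$. Using both signs of $z$, we get $p_0=p_1=0$. Hence $\alpha_2$ vanishes on the whole surface $w=0$.

Now let $v\in V_2$, and write $\sigma_v^\pm\equiv u_0(x,y)+u_1(x,y)z$ modulo $w$. If $|x|\le1/2$ and $y\ge2$, then $h>0$ and $d_2\ge0$. The equation $\alpha_2=0$ at both points $(x,y,\pm\sqrt h)$ gives $|u_0|\le c$ and $|u_1|\sqrt h\le c$. Letting $y\to\infty$ shows that $u_0\in\mathbb R[x]$ and $u_1=0$. Therefore

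$$\sigma_v^\pm \text{ agrees on } \{w=0\} \text{ with an element of }\mathbb R[x]\qquad(v\in V_2). \tag{9}$$

*The curves $y=x^b$, $z=0$.* Fix $b\in B$ and a small $x$ with $\delta_b(x)\ne0$. For arbitrary real $\zeta$ and $\theta$, substitute $y=x^b+\varepsilon^2\theta$ and $z=\varepsilon\zeta$. Then

$$w=\varepsilon^2\omega+O(\varepsilon^4),\qquad \omega:=\zeta^2-\theta\,\delta_b(x).$$

By (P2), $S=O(\varepsilon^9)$. Its coefficient of $\varepsilon^9$ is

$$\sum_j\alpha_j(x,x^b,0)\,W_j(\zeta,\omega)+\beta(x,x^b,0)\,E(\zeta,\omega).$$

This coefficient is zero, because $S\ge0$ for small $\varepsilon$ of either sign. The pair $(\zeta,\omega)$ ranges over all of $\mathbb R^2$, so linear independence gives $\beta(x,x^b,0)=0$. This holds for infinitely many $x$, hence for all $x$.

These curves lie on both surfaces, and $h$ vanishes on them. By (8) and (9), the equations $\beta(x,x^b,0)=0$ are exactly the hypothesis of Lemma 3.2(ii) for $\nu=2n$. Thus $n\in H$.

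**Step 4: if $f_n-\rho\in M(g_1,\dots,g_{m+1})$ for some $\rho$, then $f_n\in M(g_1,\dots,g_m)$.** By (P3), each of $g_1,\dots,g_m$ has degree 9 in $z$, and its leading coefficient is positive where $d_0>0$. The polynomial $g_{m+1}$ has degree 14 in $z$, and its leading coefficient $x-1$ is positive where $x>1$. So Lemma 3.3 applies to $1,g_1,\dots,g_{m+1}$.

Since $\deg_z(f_n-\rho)=9$, in any representation

$$f_n-\rho=\sigma_0+\sum_{k=1}^{m+1}\sigma_kg_k$$

we have $\sigma_{m+1}=0$, and $\sigma_1,\dots,\sigma_m$ do not depend on $z$. It follows from (P3) that $\sigma_0+\rho$ is odd in $z$. A nonzero sum of squares has even degree in $z$, so $\sigma_0+\rho=0$. Hence $f_n=\sum_{k\le m}\sigma_kg_k$.

**Step 5: conclusion.** Assertion (a) follows from Steps 1 and 2.

Let $n\notin H$. With the ball constraint, the values converge to 0 by Theorem 2.1. If one of them were 0, then (3) would give $f_n\in M(g_1,\dots,g_{m+1},q)$, contrary to Step 3. This proves (c).

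Without the ball constraint, Steps 3 and 4 show that every relaxation is infeasible. It remains to check the degree condition of Theorem 2.2. Put $\Delta:=\deg h\ge2$. Then

$$\deg W_j\le4\Delta+1<4\Delta+7=\deg g_{m+1},\qquad \deg(x^{2n}h_PE)=2n+4\Delta-P+3.$$

The last number is odd, because $P$ is even. So $\deg f_n$ is odd or is smaller than $\deg g_{m+1}$. In both cases $\deg f_n<2\bar r$, and (b) follows. □

**Corollary 3.4.** *For POPs in three variables with integer coefficients, a compact feasible region and a strictly feasible point, the following are undecidable:*

*(i) whether all relaxations are weakly infeasible;*

*(ii) whether finite convergence holds, even if one constraint is a ball constraint and the optimal value is given.*

*There is also a finitely generated Archimedean quadratic module in $\mathbb R[x,y,z]$, with integer generators, in which membership of integer polynomials is undecidable.*

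*Proof.* An algorithm for any of these problems would decide $H$. For the last one, use Steps 2 and 3. □

**Corollary 3.5.** *For the POPs of Theorem 3.1, no computable function of $n$ bounds the first feasible order for all $n\in H$. With the ball constraint added, no computable function bounds the first exact order for all $n\in H$.*

*Proof.* Feasibility and exactness at a given order are decidable by the Tarski–Seidenberg theorem. A computable bound would therefore decide $H$. □

**Example 3.6.** The proof of Theorem 3.1 works for every FRACTRAN program. For the program consisting of the fraction $1/2$, take $P=2$, $I=\{0\}$ and $T(2k)=k$. Then

$$h=(y-x)(y-x^2),\qquad V_1=\{x^2-x,\ x(y-x)\},\qquad V_2=\{x-x^2\}.$$

The run $2\mapsto1$ corresponds to the identity

$$x^2(y-x)=y\cdot(x^2-x)+1\cdot x(y-x)+x\cdot(x-x^2).$$

Every run from a positive integer stops, while $0$ is a fixed point of $T$. Hence the relaxations for $f_n$ are eventually exact when $n\ge1$. Without the ball constraint, those for $f_0$ are all weakly infeasible.

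## 4. The result for three constraints

If a compact set is described by at most two constraints, its quadratic module is Archimedean (Jacobi and Prestel [4]; see also [13, Section 6.3]). Its relaxations then become feasible for every objective. Waki's example shows that this fails for three constraints. We show that the question is already undecidable there.

**Theorem 4.1.** *There are an integer $N$, three fixed constraints in $N$ variables, and a computable sequence of objective functions, all with rational coefficients, with the following properties. The feasible region is compact and has a strictly feasible point, and every optimal value is $0$. The relaxations for the $n$-th objective are eventually exact if $n\in H$, and are all weakly infeasible if $n\notin H$.*

*If the third constraint is replaced by a suitable ball constraint, the optimal values remain $0$, and finite convergence holds if and only if $n\in H$.*

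*Proof.* We first merge the constraints (4) into one. Introduce variables $\eta_1,\dots,\eta_m$ and $s$, and write $\xi=(x,y,z,\eta,s)$. Put

$$p_k:=g_k-\eta_k^2,\qquad D:=\tfrac18-x^2-y^2-z^2-\|\eta\|^2,\qquad G:=s^2D-\sum_{k=1}^mp_k^2.$$

Since $|x|\le1$ where $D\geq 0$, there is an integer $c_0\ge1$ such that $|f_n|\le c_0$ on $\{D\ge0\}$ for all $n$. Define

$$F_n:=f_n+c_0+s^2\bigl(mc^2+x^{2\deg f_n}\bigr).$$

This polynomial has even degree. It is nonnegative on $\{G\ge0\}$. Indeed, at a point of that set either $s\ne0$ and $D\ge0$, or $s=0$ and $(x,y,z)\in K_0$. We claim that

$$F_n\in M(G)\iff n\in H. \tag{10}$$

Suppose that $n\in H$. Step 2 gives $f_n=\sum_k\sigma_kg_k$, where the $\sigma_k$ are sums of squares in $x,y$. On $\{D\ge0\}$ we have $d_j\ge1/2$, so (7) shows that every $\sigma_k$ is at most $2c$ there. Put

$$u:=\sum_k\sigma_kp_k,\qquad \tau:=\tfrac14\sum_k\sigma_k^2.$$

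Then

$$f_n+1=\sum_k\sigma_k\eta_k^2+\Bigl(1+\frac u2\Bigr)^2+\Bigl(\tau\sum_kp_k^2-\frac{u^2}4\Bigr)+\tau G-\tau s^2D.$$

The third term is a sum of squares by Lagrange's identity. The polynomial $mc^2-\tau D$ is positive on $\{D\ge0\}$, so Theorem 2.1 puts it in $M(D)$. Since $s^2D=G+\sum_kp_k^2$, we obtain $s^2(mc^2-\tau D)\in M(G)$. Adding this polynomial and $c_0-1+s^2x^{2\deg f_n}$ to the identity above gives $F_n\in M(G)$.

Conversely, suppose that $F_n\in M(G)$. Setting $s=0$ shows that $f_n+c_0$ is a sum of squares modulo the ideal $(p_1,\dots,p_m)$. The quotient ring is free over $\mathbb R[x,y,z]$, with basis $\prod_{k\in J}\eta_k$ for $J\subseteq\{1,\dots,m\}$. Comparing the coefficients of the basis element 1 gives

$$f_n+c_0=\sum_J\sigma_J\prod_{k\in J}g_k,\qquad\sigma_J\in\Sigma.$$

The product indexed by $J$ has degree $9\,\#J$ in $z$, and its leading coefficient is positive where $d_0>0$. By Lemma 3.3, $\sigma_J=0$ whenever $\#J\ge2$. Steps 4 and 3 now give $n\in H$. This proves (10).

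Introduce one more variable $t$, and consider

$$\inf\bigl\{\,tF_n\ \bigm|\ t\ge0,\quad tG\ge0,\quad 2-\|\xi\|^2-t^2(1+G)\ge0\,\bigr\}. \tag{11}$$

At a feasible point, either $t=0$, or $t>0$ and $G\ge0$. In both cases $\|\xi\|^2+t^2\le2$ and $tF_n\ge0$. So the feasible region is compact, and the minimum $0$ is attained at the origin. At $\xi=(0,\dots,0,1)$ we have $G=1/8$, which gives a strictly feasible point for small $t>0$.

If $n\in H$, then (10) shows that $tF_n$ lies in the quadratic module of (11). Hence the relaxations are eventually exact.

Now suppose that $tF_n-\rho$ lies in this module for some $\rho$. The open sets $\{G>0\}$ and $\{G<-1\}$ are nonempty, so Lemma 3.3 applies in the variable $t$. It shows that the third constraint has multiplier zero, and that the other multipliers do not depend on $t$. Comparing the coefficients of $t$ gives $F_n\in M(G)$, so $n\in H$. Thus all relaxations are infeasible when $n\notin H$. They are weakly infeasible by Theorem 2.2, because $\deg(tF_n)$ is odd.

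Finally, replace the third constraint by $2-\|\xi\|^2-t^2\ge0$. The optimal value, the strictly feasible point and the certificate for $n\in H$ remain valid. If some relaxation is exact, then (3) gives

$$tF_n=S+t\sigma_1+t\sigma_2G,$$

where $\sigma_1,\sigma_2\in\Sigma$ and $S\ge0$ near the origin. The polynomial $S$ is divisible by $t$, so nonnegativity forces its coefficient of $t$ to vanish. Dividing by $t$ and setting $t=0$ gives $F_n\in M(G)$. Hence $n\in H$. □

## 5. Discussions

### 5.1. Weak infeasibility

Each single weakly infeasible SDP has a finite certificate [7]. Weak infeasibility at all orders need not have one. Since the complement of $H$ is not recursively enumerable, every sound system of finite, mechanically checkable certificates fails for infinitely many of the POPs in Theorem 3.1(b). The same holds for the failure of finite convergence in Theorem 3.1(c).

Conversely, any program whose behavior is known produces test instances whose status is known, as in Example 3.6. We have not run solvers on them.

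### 5.2. Similar results

Undecidability is known for linear equations over polynomial semirings [11] and for membership in subsemimodules [9]. Those results concern nonnegative integer coefficients, whereas our multipliers are arbitrary real sums of squares. The encoding of an arithmetic iteration by substitutions $x\mapsto x^b$ in Lemma 3.2 follows an idea used for the Collatz map [2].

In noncommutative algebras, positivity itself can be undecidable [10]. In our setting the POP is decidable, and only the behavior of its relaxations is not.

The minimizers of our POPs include pieces of surfaces, so there is no conflict with generic finite convergence [12]. Our results also concern exact certificates. They do not conflict with the approximation of nonnegative polynomials by perturbed sums of squares [8].

Three questions remain open here.

1. Are the problems of Corollary 3.4 decidable in two variables? For membership in one variable, see [1].
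2. Can the number of variables and the number of constraints both be three?
3. Is finite convergence decidable on compact sets when products of constraints are allowed? Step 3 uses the fact that the ball constraint is never multiplied by the other constraints.

## Appendix A. A Proof of Lemma 3.2

(i) Let $\nu=\nu_0,\nu_1,\dots,\nu_\ell$ be the run. Its terms are distinct, since it stops. For $0\le i<P$, let $\phi_i(y)$ be the sum of the monomials $y^k$ such that $Pk+i$ occurs in the run. On $[-1/2,1/2]$,

$$|\phi_i|\le\sum_{k\ge0}2^{-k}=2,\qquad|\phi_i'|\le\sum_{k\ge1}k\,2^{1-k}=4.$$

For $b\in B$, define

$$U_b(x):=\sum_{i\in I,\ b_i=b}x^{a_i}\phi_i(x^b),\qquad L_{i,b}(x,y):=\frac{\phi_i(y)-\phi_i(x^b)}{y-x^b}.$$

These are polynomials. On $Q$ we have $|U_b|\le2P$, and $|L_{i,b}|\le4$ by the mean value theorem. The definition of $T$ gives

$$\sum_{i=0}^{P-1}x^i\phi_i(x^P)=\sum_{k=0}^{\ell}x^{\nu_k},\qquad\sum_{b\in B}U_b=\sum_{k=1}^{\ell}x^{\nu_k}.$$

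Using $\phi_i(y)h_b=\phi_i(x^b)h_b+L_{i,b}h$, we obtain

$$\sum_{i=0}^{P-1}\phi_i(y)v_i=x^\nu h_P-\sum_{b\in B}U_b(x)(h_b-h_P)+Lh,$$

where

$$L:=\sum_{i=0}^{P-1}x^iL_{i,P}-\sum_{i\in I}x^{a_i}L_{i,b_i}.$$

Since $|L|\le8P$ on $Q$, the coefficients $-L$, $\phi_i$ and $U_b$ have the required properties.

(ii) For $p\in\mathbb R[x,y]$, define

$$\Lambda(p):=\sum_{b\in B}\frac{p(x,x^b)}{\delta_b(x)}\in\mathbb R(x).$$

The map $\Lambda$ is linear, and it vanishes on every polynomial that vanishes on all the curves. It satisfies $\Lambda(p\,h_b)=p(x,x^b)$. In particular, $\Lambda\bigl(U(x)(h_b-h_P)\bigr)=0$ for every $U\in\mathbb R[x]$.

Write $\phi_i\in\mathbb R[y]$ for the given coefficient of $v_i$. Applying $\Lambda$ to the hypothesis gives

$$x^\nu=\sum_{i=0}^{P-1}x^i\phi_i(x^P)-\sum_{i\in I}x^{a_i}\phi_i(x^{b_i}).$$

The right-hand side is a linear combination of binomials $x^k-x^{T(k)}$, where $T(k)$ is defined, and of monomials $x^k$, where it is not.

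Define a linear functional $\chi$ on $\mathbb R[x]$ by $\chi(x^k)=1$ if the run from $k$ never stops, and $\chi(x^k)=0$ otherwise. It vanishes on all these binomials and monomials. Therefore $\chi(x^\nu)=0$, and the run from $\nu$ stops. □

## References

[1] D. Augustin. The membership problem for finitely generated quadratic modules in the univariate case. *Journal of Pure and Applied Algebra*, 216, 2012.

[2] L. Berg and G. Meinardus. Functional equations connected with the Collatz problem. *Results in Mathematics*, 25:1–12, 1994.

[3] J. H. Conway. FRACTRAN: a simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*, pages 4–26. Springer, 1987.

[4] T. Jacobi and A. Prestel. Distinguished representations of strictly positive polynomials. *Journal für die reine und angewandte Mathematik*, 532:223–235, 2001.

[5] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11:796–817, 2001.

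[6] J. B. Lasserre and V. Magron. In SDP relaxations, inaccurate solvers do robust optimization. arXiv:1811.02879.

[7] M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Mathematical Programming*, 167:435–480, 2018.

[8] J. B. Lasserre and T. Netzer. SOS approximations of nonnegative polynomials via simple high degree perturbations. arXiv:math/0510456.

[9] M. Lohrey and B. Steinberg. Tilings and submonoids of metabelian groups. *Theory of Computing Systems*, 48:411–427, 2011.

[10] A. Mehta, W. Slofstra, and Y. Zhao. Positivity is undecidable in tensor products of free algebras. Preprint, 2023.

[11] P. Narendran. Solving linear equations over polynomial semirings. In *Proceedings of the 11th IEEE Symposium on Logic in Computer Science*, 1996.

[12] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Mathematical Programming*, 146:97–121, 2014.

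[13] A. Prestel and C. N. Delzell. *Positive Polynomials*. Springer, 2001.

[14] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana University Mathematics Journal*, 42:969–984, 1993.

[15] L. F. Vargas. On the hardness of deciding the finite convergence of Lasserre hierarchies. arXiv:2401.12613.

[16] H. Waki. How to generate weakly infeasible semidefinite programs via Lasserre's relaxations for polynomial optimization. Technical Report CS-11-01, The University of Electro-Communications, 2011.
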